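# On the Degrees of Inferability of Arbitrary Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kummer and Stephan determined when one recursively enumerable oracle is at least as useful as another for inferring recursive functions. We solve this problem for all pairs of oracles under $EX$-inference, with or without teams and anomalies. The same solution holds for $BC$- and $LIMEX$-inference unless the simulating oracle is non-high and of diagonally nonrecursive degree. Each of these degree structures has a minimal degree, and none of them is an upper semilattice.

## 1 Introduction

We study the inference of recursive functions by machines that may consult an oracle. Each inference criterion orders the oracles according to the classes they make learnable. Two problems arise: to describe this ordering in recursion theoretic terms, and to decide whether it depends on the criterion.

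Kummer and Stephan [8, Theorem 7.1] solved both problems for r.e. oracles $A,B$. Under $EX$-, $BC$-, $LIMEX$- and team inference alike, $B$ is at least as strong as $A$ iff $A\le_T B$ or $B$ is high. Outside the r.e. sets this is false, since some nonrecursive oracles do not help at all [5, 10]. For $EX$-inference they obtained a characterization when $A\le_T K$, and two necessary conditions in general. They also showed that these two conditions together are not sufficient. The later work known to us, such as [2, 9], deals with the least and the greatest degree.

In this paper we remove the hypothesis that the oracles are r.e. Write $A\sqsubseteq B$ if $B$ computes a sequence of strings which converges to $A$ and which eventually stays inside each recursive tree through $A$. We prove that for **all** sets $A,B$,
$$EX[A]\subseteq EX[B]\iff A\sqsubseteq B\ \text{ or }\ B\text{ is high}.$$
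The same condition governs teams and anomalies. If it fails, then one machine with oracle $A$ infers a class which no finite team with oracle $B$ infers, even with finitely many anomalies.

For $BC$ and $LIMEX$ the condition is always sufficient. It is also necessary whenever $B$ is high or computes no diagonally nonrecursive function. This covers all r.e. and all 1-generic sets $B$, with $A$ arbitrary. Some restriction on $B$ is unavoidable here, because there are low oracles which are omniscient for these criteria.

We then construct two low oracles whose inference degrees have no least upper bound under any of the criteria. Altogether five of the questions in [8, Section 13] are answered. They are listed in Section 4.

## 2 Definitions and notation

**Notation 2.1** We follow [8] and Soare [11]. $REC$ is the class of total recursive functions, $K$ is the halting problem, and $\preceq$ is the prefix relation. Sets are identified with their characteristic functions. A *tree* is a set of binary strings closed under prefixes. It is a tree *through* $A$ if it contains every $A\restriction n$.

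For a binary string $\alpha$, "$\Phi^\alpha(x)\downarrow$" means that the computation halts within $|\alpha|$ steps and queries only numbers below $|\alpha|$. This relation is decidable.

$B$ is *high* if $K'\le_T B'$, and *low* if $B'\le_T K$. We call $B$ *DNR* if it computes a total function $g$ with $g(x)\ne\varphi_x(x)$ whenever $\varphi_x(x)\downarrow$. Let
$$\mathcal N=\{B: B\text{ is neither high nor DNR}\}.$$

**Definition 2.2** [4, 5, 8] An *$A$-machine* is a total $A$-recursive function $M:\omega^*\to\omega$. Let $f\in REC$ and $a\in\omega\cup\{*\}$.

- $M$ *$EX^a$-infers* $f$ if $M(f\restriction s)$ converges to an $i$ such that $\varphi_i$ differs from $f$ at no more than $a$ arguments (at finitely many, if $a=*$). We put $EX=EX^0$.
- $M$ *$LIMEX$-infers* $f$ if $M(f\restriction s)$ converges to an $i$ with $\varphi_i^K=f$.
- $M$ *$BC$-infers* $f$ if $\varphi_{M(f\restriction s)}=f$ for almost all $s$.

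For each such notion $I$, a class $S\subseteq REC$ belongs to $[1,n]I[A]$ if there is a team of $n$ $A$-machines such that each $f\in S$ is $I$-inferred by one of them. We omit $[1,1]$. By a *criterion* we mean any of the $[1,n]I$. For a criterion $J$, the *$J$-degrees* are given by the preorder $J[A]\subseteq J[B]$.

Requiring machines to be total for every oracle gives the same classes, by delaying outputs. Note that $EX[A]\subseteq J[A]$ for every criterion $J$.

**Definition 2.3** A sequence $(\alpha_s)$ of binary strings is an *approximation* of $A$ if, for every $n$, almost all $\alpha_s$ extend $A\restriction n$. It is *faithful* if, for every recursive tree $T$ through $A$, we have $\alpha_s\in T$ for almost all $s$. We write $A\sqsubseteq B$ if $A$ has a $B$-recursive faithful approximation.

The trees are not relativized to $B$. By truncation we may assume $|\alpha_s|\le s$. Clearly $A\le_T B$ implies $A\sqsubseteq B$. The definition is modelled on the recursive $\Sigma_1$-correct approximations of [6], which were applied to the trivial inference degree in [8, Section 6].

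## 3 Summary of facts and previous results

**Fact H** (Martin; see [11, XI.1.3]): *If $B$ is not high, then for every total $B$-recursive $g$ there is a nondecreasing recursive $h$ with $h(x)>g(x)$ for infinitely many $x$.*

**Fact D** (Kjos-Hanssen, Merkle and Stephan [7, Theorem 5.1]): *$B\in\mathcal N$ iff every total $B$-recursive function agrees infinitely often with some total recursive function.*

**Fact G:** *If $X'\le_T Y$, there is a set $G$, 1-generic over $X$, with $(X\oplus G)'\equiv_T Y$. If $X$ is not DNR and $G$ is 1-generic over $X$, then $X\oplus G$ is not DNR.*

The first part is Friedberg's jump inversion relative to $X$. For the second, suppose that $\Phi^{X\oplus G}$ is diagonally nonrecursive. By genericity, some $\sigma\prec G$ has no extension $\tau$ with $\Phi^{X\oplus\tau}(x)\downarrow=\varphi_x(x)$ for any $x$. Searching above $\sigma$ for convergent computations gives an $X$-recursive diagonally nonrecursive function.

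We use the following results on inference.

- If $B$ is high then $REC\in EX[B]$ (Adleman and Blum [1]).
- There is a non-high 1-generic set of minimal $EX$-degree [8, Theorem 9.10 and its proof].

The following results from [8] are the closest predecessors of our main theorem. They are not needed in its proof.

- If $A,B$ are not high and $EX[A]\subseteq EX[B]$, then $A'\le_T B'$ (Theorem 9.1).
- Let $A\le_T K$ have recursive approximation $A_s$, and let $c_A(x)$ be the least $s\ge x$ with $A_s\restriction x=A\restriction x$. Then $EX[A]\subseteq EX[B]$ iff one $B$-recursive function dominates all recursive functions below $c_A$ (Theorem 9.4).
- If $A$ is r.e., then $EX[A]\subseteq EX[B]$ iff $A\le_T B$ or $B$ is high (Corollary 9.6).

## 4 Technical summary

**arbitrary oracles** Theorem 6.6 characterizes $[1,n]EX^a[A]\subseteq[1,n]EX^a[B]$ for all $A,B,n,a$. It does the same for $BC$- and $LIMEX$-teams if $B$ is high or not DNR.

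**teams** The team $EX$-degrees coincide with the $EX$-degrees. Indeed, $EX[A]\subseteq[1,n]EX^*[B]$ already implies $EX[A]\subseteq EX[B]$.

**anomalies** The $EX^a$-degrees coincide with the $EX$-degrees.

**witnesses** Every noninclusion $EX[A]\not\subseteq EX[B]$ has a witness in $[1,2]EX$ (Corollary 6.7).

**minimal degrees** There is a minimal $BC$-degree. In fact one set has minimal degree under every criterion (Corollary 7.3).

**joins** The $EX$-degrees are not an upper semilattice. One pair of low sets has no join under any criterion (Theorem 8.2).

The last five items answer questions from [8, Section 13].

## 5 Simulating one oracle by another

In this section we show that a faithful approximation can take the place of the oracle.

**Lemma 5.1** *If $A\sqsubseteq B$, then the following holds.*

(J) *There is a total $B$-recursive $\Gamma$ such that $\lim_s\Gamma(e,f\restriction s)=(A\oplus f)'(e)$ for all $e$ and all $f\in REC$.*

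*In particular, $A'\le_T B'$.*

**Proof:** Let $(\alpha_s)$ be faithful and $B$-recursive, with $|\alpha_s|\le s$. Let $T_{e,f}$ be the set of all $\alpha$ such that the $e$-th oracle machine on input $e$ does not halt within $|\alpha|$ steps using only $\alpha$ and $f\restriction|\alpha|$. Put $\Gamma(e,f\restriction s)=0$ if $\alpha_s\in T_{e,f}$, and $\Gamma(e,f\restriction s)=1$ otherwise.

If $e\in(A\oplus f)'$, then almost all $\alpha_s$ lie outside $T_{e,f}$, since they converge to $A$. Otherwise $T_{e,f}$ is a recursive tree through $A$, and it contains almost all $\alpha_s$. The last assertion follows from the Limit Lemma with $f=0^\omega$. ∎

**Lemma 5.2** *Assume* (J). *For every $A$-machine $M$ there is a $B$-machine $N$ such that, whenever $M$ converges on $f\in REC$, $N$ converges on $f$ to the same value.*

**Proof:** The statement "$M(f\restriction m)=i$ for all $m\ge k$" is $\Pi^0_1(A\oplus f)$, uniformly in $k,i$. So $\Gamma$ decides it in the limit. On $f\restriction s$, let $N$ find the least $\langle k,i\rangle\le s$ whose statement $\Gamma$ currently accepts, and output $i$. If there is none, $N$ outputs 0. If $M$ converges on $f$, this choice settles on the least pair whose statement is true. ∎

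For $BC$ we must also avoid errors which are discovered only after a long computation.

**Lemma 5.3** *Let $B$ be non-high and let $(\alpha_s)$ be a $B$-recursive faithful approximation of $A$. If an r.e. set $W$ of strings contains no prefix of $A$, then $\alpha_s$ has a prefix in $W$ for only finitely many $s$.*

**Proof:** Suppose not. Almost all $\alpha_s$ extend $A\restriction n$, and a prefix of such an $\alpha_s$ that lies in $W$ has length greater than $n$. Hence we can find, recursively in $B$, numbers $s(n)\ge n$ and $g(n)$ and a string $\beta_n\preceq\alpha_{s(n)}$ such that $|\beta_n|\ge n$ and $\beta_n$ enters $W$ within $g(n)$ steps.

Take $h$ from Fact H. Let $T$ consist of the strings having no prefix $\beta$ which enters $W$ within $h(|\beta|)$ steps. This is a recursive tree through $A$. It omits $\alpha_{s(n)}$ whenever $h(n)>g(n)$, which contradicts faithfulness. ∎

**Lemma 5.4** *Let $A\sqsubseteq B$ with $B$ not high. For every $A$-machine $M^A$ there is a $B$-machine which $BC$-infers every function that $M^A$ $BC$-infers.*

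**Proof:** We use amalgamation of programs, as in [4]. On input $f\restriction s$, call $k\le s$ *bad* if $M^{\alpha_s}(f\restriction k)\downarrow=i$ and $\varphi_{i,s}(x)\downarrow\ne f(x)$ for some $x<s$. Let $m_s$ be the least number exceeding all bad $k$. Let $P_s$ be the set of the defined values $M^{\alpha_s}(f\restriction k)$ with $m_s\le k\le s$. Output a program which runs the programs in $P_s$ in parallel and returns the first result.

Suppose $M^A$ $BC$-infers $f$. Let $m$ be least such that $\varphi_{M^A(f\restriction k)}\subseteq f$ for all $k\ge m$. The set
$$W=\{\alpha:(\exists k\ge m)(\exists i,x)[M^\alpha(f\restriction k)\downarrow=i\ \wedge\ \varphi_i(x)\downarrow\ne f(x)]\}$$
is r.e. and contains no prefix of $A$. By Lemma 5.3, $\alpha_s\notin W$ for almost all $s$. If $m>0$, then $m-1$ is bad for almost all $s$.

So for almost all $s$ we have $m_s=m$, and every program in $P_s$ computes a subfunction of $f$. Fix $k\ge m$ such that $M^A(f\restriction k)$ is an index of $f$. This index belongs to almost all $P_s$. Hence almost all of our outputs compute $f$. ∎

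## 6 The structure of the degrees of inferability

For the converse we define one class $S_A\in EX[A]$ which serves against all teams.

Let $\Sigma=\{0,1,2,3\}$. A *test of level $j$* is a set $D\subseteq\{0,1\}^j$, given by its characteristic word $w_D$ of length $2^j$. The test is *true* if $A\restriction j\in D$, and *false* otherwise. A *record* is a word
$$[e,D]=2\,1^e\,0\,w_D\,3.$$
It determines $e$ and $D$, and it is called true if $D$ is true. For $\rho\in\Sigma^*$ put
$$f_{e,\rho}=\rho\cdot\varphi_e(\rho,0)\,\varphi_e(\rho,1)\cdots,$$
provided that all these values are defined and lie in $\Sigma$. The part after $\rho$ is the *tail*. Let
$$S_A=\{f_{e,\rho}:\rho\text{ ends with a true record }[e,D]\text{ and no true record occurs in the tail}\}.$$
An $A$-machine can locate the last true record seen so far and output an index for the corresponding $f_{e,\rho}$. Thus $S_A\in EX[A]$.

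Call $e$ *safe* if, for every $\rho\in\Sigma^*$, the function $f_{e,\rho}$ is defined and no true record occurs in its tail. An index producing only zeros is safe. A safe $e$ has two properties.

**(I)** If $D$ is true, then $f_{e,\sigma[e,D]}\in S_A$ for every $\sigma\in\Sigma^*$.

**(II)** No true record occurs in a concatenation of binary words and words $[e,D]v$, where each $D$ is false and each $v$ is a prefix of the tail of some $f_{e,\rho}$.

Property (I) is immediate. For (II), consider the final symbol 3 of a record occurring in the concatenation. If this symbol ends one of the displayed words $[e,D]$, then the record is that word. Otherwise it lies in some $v$. Since $v$ is preceded by a 3, the whole record then lies in $v$.

The first lemma isolates the device behind Claim 1 in the proof of [8, Theorem 9.4].

**Lemma 6.1** *Let $B$ be non-high, let $g$ be total and $B$-recursive, and let $b$ be recursive. There is a strictly increasing recursive sequence $(k_j)$ with $k_{j+1}\ge b(k_j)$ for all $j$ and $k_{j+1}\ge g(k_j)$ for infinitely many $j$.*

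**Proof:** We may assume that $g$ is nondecreasing. Choose a nondecreasing recursive $h$ with $h(x)>\max(x,b(x))$ for all $x$ and $h(x)>g(g(x))$ for infinitely many $x$. Put $k_0=0$ and $k_{j+1}=h(k_j)$.

Let $h(x)>g(g(x))$ and $k_j\le x<k_{j+1}$. Either $k_{j+1}\ge g(k_j)$, or $k_{j+1}<g(x)$. In the second case $g(k_{j+1})\le g(g(x))<h(x)\le k_{j+2}$. ∎

The next lemma is the only place where the hypothesis $A\not\sqsubseteq B$ is exploited. It says that a $B$-recursive search which succeeds on all true tests also succeeds infinitely often, with a small result, along some recursive sequence of false tests.

**Lemma 6.2** *Let $B$ be non-high, $A\not\sqsubseteq B$, and $b$ recursive. Let $t(x,D)$ be a partial $B$-recursive function which is defined whenever $D$ is true. Then there are a recursive sequence of false tests $D_j$ of level $j$, and a strictly increasing recursive sequence $(k_j)$ with $k_{j+1}\ge b(k_j)$, such that*
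$$t(k_j,D_j)\downarrow\ \le k_{j+1}\quad\text{for infinitely many }j.$$

**Proof:** For $j\ge|\beta|$ let $D(\beta,j)$ be the set of extensions of $\beta$ of length $j$. Note that $j\le k_j$ for every strictly increasing sequence. There are two cases.

(a) *There is $\beta\not\prec A$ such that $t(x,D(\beta,j))\downarrow$ for all $x$ and all $j\ge|\beta|$.*

Put $D_j=D(\beta,j)$ for $j\ge|\beta|$, and $D_j=\emptyset$ otherwise. Apply Lemma 6.1 to $g(x)=\max\{t(x,D_j):|\beta|\le j\le x\}$, where $\max\emptyset=0$.

(b) *Otherwise.* Then
$$\beta\not\prec A\iff(\exists x)(\exists j\ge|\beta|)[t(x,D(\beta,j))\uparrow].$$
So $B'$ enumerates the strings which are not prefixes of $A$, and hence $A\le_T B'$. Let $A=\lim_r A_r$ with the sets $A_r$ uniformly $B$-recursive.

Let $g(x)$ be the least $s\ge x$ such that every test $D$ of every level $j\le x$ satisfies one of the following:

(i) $t(x,D)$ converges within $s$ steps to a value at most $s$;

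(ii) $A_r\restriction j\notin D$ for some $r$ with $x\le r\le s$.

For large $s$, true tests satisfy (i) and false tests satisfy (ii). So $g$ is total and $B$-recursive. Take $(k_j)$ from Lemma 6.1. The set $L=\{j:g(k_j)\le k_{j+1}\}$ is infinite and $B$-recursive.

For $j\in L$, let $\alpha_j$ be the longest common prefix of the strings $A_r\restriction j$ with $k_j\le r\le g(k_j)$. Then $(\alpha_j)_{j\in L}$ is a $B$-recursive approximation of $A$. As $A\not\sqsubseteq B$, there is a recursive tree $T$ through $A$ with $\alpha_j\notin T$ for infinitely many $j\in L$.

Put $D_j=\{0,1\}^j-T$ for all $j$. These tests are false. If $j\in L$ and $\alpha_j\notin T$, then $A_r\restriction j\in D_j$ whenever $k_j\le r\le g(k_j)$. So (ii) fails for $x=k_j$, $s=g(k_j)$ and $D=D_j$. Hence (i) gives $t(k_j,D_j)\le g(k_j)\le k_{j+1}$. ∎

We now defeat the members of a team one at a time. The treatment of a single machine, which must either change its mind or expose its program to diagonalization, goes back to [1]; see also [8, Theorem 9.4].

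**Lemma 6.3** *If $B$ is not high and $A\not\sqsubseteq B$, then $S_A\notin[1,n]EX[B]$ for every $n$.*

**Proof:** Suppose a team of $n$ $B$-machines infers $S_A$. Say that $f$ *defeats* $M$ if, on $f$, $M$ changes its mind infinitely often or converges to an index of a total function other than $f$. For $\rho\prec f$ and $s\ge|\rho|$, say that $M$ *answers $\rho$ on $f$ by $s$* if

- $M(f\restriction m)\ne M(\rho)$ for some $m$ with $|\rho|\le m\le s$, or
- $\varphi_{M(\rho),s}(y)\downarrow$ for all $y<|\rho|$.

This condition is $B$-decidable from $\rho$ and $f\restriction s$, and it persists as $s$ grows. If $M$ infers $f$ or is defeated by $f$, then $M$ eventually answers every $\rho\prec f$.

We prove by induction on $c\le n$:

$(*_c)$ *There is a safe $e$ such that every $f_{e,\rho}$ defeats at least $c$ members of the team.*

This suffices, since $(*_n)$ contradicts (I). For $c=0$ use tails of zeros.

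Let $e$ witness $(*_c)$, where $c<n$. For $D$ of level $j$, let $t(x,D)$ be the least $s$ with the following property: for every $\sigma\in\Sigma^{x+j}$ and $\rho=\sigma[e,D]$, at least $c+1$ members answer $\rho$ on $f_{e,\rho}$ by $s$.

If $D$ is true, each such $f_{e,\rho}$ defeats $c$ members and, by (I), is inferred by a further one. So $t(x,D)$ is defined. Apply Lemma 6.2 with $b(x)=2x+2^x+e+3$ to obtain $(D_j)$ and $(k_j)$.

Given $\tau\in\Sigma^*$, choose the least $j_0$ with $k_{j_0}\ge|\tau|$. Pad $\tau$ with zeros to a string $\tau_{j_0}$ of length $k_{j_0}$. For $j\ge j_0$, define $u_j\in\{0,1\}^j$, $\rho_j$ and $\tau_{j+1}$ by
$$u_j(i)=1\iff\varphi_{i,k_{j+1}}(k_j+i)\downarrow=0,$$
$$\rho_j=\tau_j\,u_j\,[e,D_j],\qquad\tau_{j+1}=f_{e,\rho_j}\restriction k_{j+1}.$$
The choice of $b$ ensures that $\rho_j\preceq\tau_{j+1}$. The limit $f$ of the $\tau_j$ is recursive uniformly in $\tau$. So there is one index $e'$ with $f=f_{e',\tau}$ for all $\tau$. By (II), $e'$ is safe.

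For infinitely many $j$ we have $t(k_j,D_j)\le k_{j+1}$. Since $f$ and $f_{e,\rho_j}$ agree below $k_{j+1}$, at least $c+1$ members then answer $\rho_j$ on $f$ by $k_{j+1}$. Hence there are $c+1$ members each of which does so for infinitely many $j$.

Let $M$ be one of them, and suppose that it converges on $f$ to $i$. Then for infinitely many $j>i$, the function $\varphi_{i,k_{j+1}}$ is defined at all arguments below $|\rho_j|$. Thus $\varphi_i$ is total. Moreover, for these $j$,
$$\varphi_i(k_j+i)\ne u_j(i)=f(k_j+i).$$
So $f$ defeats $M$, and $e'$ witnesses $(*_{c+1})$. ∎

For $BC$ and $LIMEX$ we need to guess a suitable extension, not only a bound on its length. The following lemma is the effective form of a familiar argument about infinitely often equal functions; cf. Bartoszyński [3].

**Lemma 6.4** *If $B\in\mathcal N$ and $F$ is partial $B$-recursive with infinite domain, then some total recursive $r$ agrees with $F$ at infinitely many arguments.*

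**Proof:** Let $H(m)$ code the first $2m+1$ pairs in a $B$-recursive enumeration of the graph of $F$ without repetitions. By Fact D, some recursive $H^*$ agrees with $H$ infinitely often.

Define $r$ in steps. At step $m$, check whether $H^*(m)$ codes $2m+1$ pairs with distinct first components. If so, choose such a pair $(j,y)$ with $r(j)$ still undefined and put $r(j)=y$. This is possible because earlier steps have defined at most $2m$ values. In any case, finish the step by putting $r(m)=0$ if $r(m)$ is undefined. Each $m$ with $H^*(m)=H(m)$ yields a new agreement with $F$. ∎

**Lemma 6.5** *If $B\in\mathcal N$ and $A\not\sqsubseteq B$, then $S_A\notin[1,n]BC[B]$ and $S_A\notin[1,n]LIMEX[B]$ for every $n$.*

**Proof:** Suppose a team of $n$ $B$-machines infers $S_A$. We use the mindchange conditions of [8]. For $\sigma\preceq\tau$, let $mc(M,\sigma,\tau)$ say that some $\eta$ with $\sigma\preceq\eta\preceq\tau$ satisfies

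- $(\exists y<|\tau|)[\varphi_{M(\eta)}(y)\downarrow\ne\tau(y)]$ in the case of $BC$;
- $M(\eta)\ne M(\sigma)$ in the case of $LIMEX$.

This relation is r.e. in $B$, and it persists when $\sigma$ is shortened or $\tau$ is extended. Now say that $f$ *defeats* $M$ if for every $\sigma\prec f$ there is $\tau\prec f$ with $mc(M,\sigma,\tau)$. In that case $M$ does not infer $f$. So it again suffices to pass from $(*_c)$ to $(*_{c+1})$.

Let $e$ witness $(*_c)$. For $p=(i,m,z)\in\omega\times\omega\times\{0,1\}$ put
$$\mathrm{ext}(\sigma,D,p)=\bigl(f_{e,\rho}\restriction(|\rho|+m)\bigr)\cdot z,\qquad\text{where }\rho=\sigma0^i[e,D].$$

**Claim** If $D$ is true, then for every $\sigma$ there is $p$ such that $mc(M,\sigma,\mathrm{ext}(\sigma,D,p))$ holds for at least $c+1$ members $M$.

*Proof:* Put $f_i=f_{e,\sigma0^i[e,D]}$. These functions are pairwise distinct, and they belong to $S_A$ by (I).

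For $BC$ take $i=0$. Some member $M$ infers $f_0$, and $c$ other members are defeated by $f_0$. Choose $\eta\prec f_0$ extending $\sigma[e,D]$ so long that those $c$ members satisfy $mc(\cdot,\sigma,\eta)$ and $M(\eta)$ is an index of $f_0$. Append a bit $z\ne f_0(|\eta|)$.

For $LIMEX$, some member $M$ infers two of $f_0,\dots,f_n$. Its limits on them differ. So on one of the two, say $f_i$, it changes its mind after $\sigma$. Since $M$ infers $f_i$, it is not among the members defeated by $f_i$. Any sufficiently large $m$ now works. □

Let $P(x,D)$ be the result of a $B$-recursive search for a table that assigns to each $\sigma\in\Sigma^x$ a triple $p_\sigma$ with the property in the Claim. Let $t(x,D)$ be the maximal length of the strings $\mathrm{ext}(\sigma,D,p_\sigma)$. Both are defined if $D$ is true.

Take $(D_j)$ and $(k_j)$ from Lemma 6.2. By Lemma 6.4 there is a recursive $r$ such that, for infinitely many $j$,
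$$r(j)=P(k_j,D_j)\quad\text{and}\quad t(k_j,D_j)\le k_{j+1}.\tag{$\dagger$}$$

Given $\tau$, define $\tau_{j_0}$ as in Lemma 6.3. For $j\ge j_0$, check whether $r(j)$ codes a table on $\Sigma^{k_j}$ whose entry $p$ at $\tau_j$ satisfies $|\mathrm{ext}(\tau_j,D_j,p)|\le k_{j+1}$. If so, obtain $\tau_{j+1}$ by padding $\mathrm{ext}(\tau_j,D_j,p)$ with zeros to length $k_{j+1}$. If not, pad $\tau_j$ instead.

The limit is $f_{e',\tau}$ for an index $e'$ independent of $\tau$, and $e'$ is safe by (II). Whenever $(\dagger)$ holds, at least $c+1$ members satisfy $mc(\cdot,\tau_j,\tau_{j+1})$. Hence at least $c+1$ members do so infinitely often, and $f_{e',\tau}$ defeats them. ∎

**Theorem 6.6** *For all sets $A,B$, all $n\ge1$ and all $a\in\omega\cup\{*\}$, statements* (1)–(5) *are equivalent:*

(1) *$A\sqsubseteq B$, or $B$ is high;*

(2) *condition* (J) *holds, or $B$ is high;*

(3) $EX[A]\subseteq EX[B]$;

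(4) $[1,n]EX^a[A]\subseteq[1,n]EX^a[B]$;

(5) $EX[A]\subseteq[1,n]EX^*[B]$.

*For either choice of $I\in\{BC,LIMEX\}$ they imply:*

(6) $[1,n]I[A]\subseteq[1,n]I[B]$;

(7) $EX[A]\subseteq[1,n]I[B]$.

*If $B$ is high or not DNR, then all seven statements are equivalent.*

**Proof:** If $B$ is high, all statements hold because $REC\in EX[B]$. Assume that $B$ is not high.

$(1\Rightarrow2)$: This is Lemma 5.1.

$(2\Rightarrow3,4)$: Apply Lemma 5.2 to each machine.

$(3\Rightarrow5)$, $(4\Rightarrow5)$ and $(6\Rightarrow7)$ are immediate.

$(5\Rightarrow1)$: We use cylindrification, as in [5, 8]. Let $\hat f(\langle x,y\rangle)=f(x)$. The class $\{\hat f:f\in S_A\}$ is in $EX[A]$, hence in $[1,n]EX^*[B]$.

For a program $p$, let $p_m$ be the program which on input $x$ dovetails the computations $\varphi_p(\langle x,y\rangle)$, $y\ge m$, and returns the first result. If $\varphi_p$ is a finite variant of $\hat f$, then every $p_m$ is total and almost every $p_m$ computes $f$.

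Replace each member $M$ of the team by the following machine. On $f\restriction s$ it computes $p=M(\hat f\restriction s)$. It outputs $p_m$ for the least $m\le s$ such that $p_m$ does not contradict $f\restriction s$ within $s$ steps, and 0 if there is no such $m$. If $M$ $EX^*$-infers $\hat f$, the new machine $EX$-infers $f$. So $S_A\in[1,n]EX[B]$, and Lemma 6.3 gives $A\sqsubseteq B$.

$(1\Rightarrow6)$: Use Lemma 5.4 for $BC$, and Lemmas 5.1 and 5.2 for $LIMEX$.

$(7\Rightarrow1)$ for $B$ not DNR: Here $B\in\mathcal N$, so Lemma 6.5 applies. ∎

**Corollary 6.7** *If $EX[A]\not\subseteq EX[B]$, then some class in $[1,2]EX$ belongs to $EX[A]-EX[B]$.*

**Proof:** By Theorem 6.6, $B$ is not high and $A\not\sqsubseteq B$. Let $S$ consist of the members of $S_A$ which are eventually zero or have the form $f_{e,[e,D]}$. Then $S\in EX[A]$. Each of the two kinds can be inferred without oracle, so $S\in[1,2]EX$.

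For $n=1$, the proof of Lemma 6.3 needs the first kind for the step from $(*_0)$ to $(*_1)$. For the final contradiction it needs only one function of the second kind. Hence $S\notin EX[B]$. ∎

**Corollary 6.8** *Let $A$ be r.e., and let $B$ be high or not DNR. For every criterion $J$, $J[A]\subseteq J[B]$ iff $A\le_T B$ or $B$ is high.*

**Proof:** It remains to show that $A\sqsubseteq B$ implies $A\le_T B$ for non-high $B$. Apply Lemma 5.3 to $W=\{\alpha:(\exists x\in A)[\alpha(x)=0]\}$. For a suitable $s_0$ we get $\overline A=\{x:(\exists s\ge s_0)[\alpha_s(x)=0]\}$. So $\overline A$ is r.e. in $B$. ∎

**Remark:** 1) By Arslanov's completeness criterion, every r.e. DNR set is complete and hence high. So Corollary 6.8 contains [8, Theorem 7.1].

2) Every approximation of a 1-generic set $G$ is faithful, so $G\sqsubseteq B$ iff $G\le_T B'$. Also, 1-generic sets are not DNR. Inference with finitely many queries to $X$ is equivalent to inference with a 1-generic oracle whose jump has the degree of $X\oplus K$ [5, 8]. So Theorem 6.6 also yields the characterization of the $*$-degrees in [8, Theorem 5.5].

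3) The hypothesis in the last sentence of Theorem 6.6 cannot be omitted. For $I=BC$ and for $I=LIMEX$ there is a low $B$ with $REC\in I[B]$; see [5] and [8, Section 3]. With $A=K$, statement (6) holds, whereas (1) fails by Lemma 5.1.

## 7 A common initial segment

We next show that the degrees of the sets in $\mathcal N$ form the same initial segment under all criteria.

**Lemma 7.1** *If $A\sqsubseteq B$ and $B\in\mathcal N$, then $A\in\mathcal N$.*

**Proof:** Let $(\alpha_s)$ witness $A\sqsubseteq B$, and let $\Phi^A$ be total. Let $s(x)$ be the least $s\ge x$ with $|\alpha_s|\ge x$ and $\Phi^{\alpha_s}(x)\downarrow$. By Fact D, there is a recursive $r$ with $r(x)=\Phi^{\alpha_{s(x)}}(x)$ for infinitely many $x$.

Suppose that $\Phi^A(x)\ne r(x)$ for all $x\ge x_0$. Then
$$\{\alpha:\text{there is no }x\text{ with }x_0\le x\le|\alpha|\text{ and }\Phi^\alpha(x)\downarrow=r(x)\}$$
is a recursive tree through $A$ which omits $\alpha_s$ for infinitely many $s$. This is impossible. So $\Phi^A$ agrees with $r$ infinitely often, and $A\in\mathcal N$ by Fact D. ∎

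Together with Theorem 6.6 this gives the following.

**Theorem 7.2** *Let $J$ be any criterion and $B\in\mathcal N$. For every set $A$, $J[A]\subseteq J[B]$ iff $A\sqsubseteq B$, and in this case $A\in\mathcal N$.*

**Corollary 7.3** *There is a set which has minimal $J$-degree for every criterion $J$.*

**Proof:** Let $G$ be a non-high 1-generic set of minimal $EX$-degree (Section 3). By Fact G, $G\in\mathcal N$. By Theorem 7.2, neither the collection of sets below $G$ nor their ordering depends on the criterion. ∎

## 8 On inference degrees without a least upper bound

By Theorem 7.2, the question of joins can be attacked through $\sqsubseteq$. We build two low sets which force the jump of any common upper bound to compute a set lying between two given $\Sigma^0_2$ sets. The construction is a finite injury argument. Conflicts between the two sets are resolved by priority, in the manner of the Sacks Splitting Theorem.

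**Theorem 8.1** *Let $U\subseteq V$ be $\Sigma^0_2$ sets. There are low sets $A_0,A_1\in\mathcal N$ such that for every $C$:*

(a) *If $A_0\sqsubseteq C$ and $A_1\sqsubseteq C$, then $C'$ computes a set $Z$ with $U\subseteq Z\subseteq V$.*

(b) *If $A_0\le_T C$ and $C'$ computes such a set $Z$, then $A_1\sqsubseteq C$.*

**Proof:** *Column $i$* is the set $\{\langle i,m\rangle:m\in\omega\}$. Choose an r.e. set $E$ which meets column $i$ finitely if $i\in U$, and contains column $i$ otherwise. Choose $F$ in the same way for $V$. Replacing $F$ by $E\cap F$, we may assume $F_s\subseteq E_s$ for all $s$. We also assume that $E_0=\emptyset$ and that at most one number enters $E$ at each stage.

We shall make $A_0$ and $A_1$ agree on $E$, and almost always freeze their values once a number enters $F$. Subject to this, each set is made as generic as possible. Regard $W_k$ as a set of binary strings. For $e=2k+d$ with $d\in\{0,1\}$, the requirement $R_e$ tries to give $A_d$ a prefix in $W_k$.

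At any time, each requirement is *marked* or *unmarked*. There are movable bounds $0=l_0<l_1<\cdots$, and $R_e$ owns the interval $I_e=[l_e,l_{e+1})$. A number is *fresh* if it has not entered $E$ and is not below the length of any string used so far in step 2.

**Construction**

*Stage 0:* Let $A_0=\emptyset$ and $A_1=\omega$. All requirements are unmarked. Place the bounds so that each $I_e$ meets every column $i\le e$.

*Stage $s+1$:*

1. If $x\in E_{s+1}-E_s$, find $e=2k+d$ with $x\in I_e$. Set $A_{1-d}(x):=A_d(x)$, and unmark all $R_{e'}$ with $e'>e$.

2. For $e=2k+d$, call $\tau$ *available to $R_e$* if $\tau(x)=A_d(x)$ for every $x<|\tau|$ such that $x<l_e$, or $x\in F_{s+1}$ and $x$ lies in a column $i\le e$.

   Find the least $e=2k+d\le s$ such that $R_e$ is unmarked and some $\tau\in W_{k,s}$ is available to it. If there is one, $R_e$ *acts* with the first such $\tau$:

   - For $l_e\le x<|\tau|$ set $A_d(x):=\tau(x)$. If $x\in E_{s+1}$, also set $A_{1-d}(x):=\tau(x)$.
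   - Mark $R_e$, and unmark all $R_{e'}$ with $e'>e$.
   - Move $l_{e+1},l_{e+2},\dots$ effectively so that $l_{e+1}\ge|\tau|$ and each $I_{e'}$ with $e'\ge e$ contains a fresh number from every column $i\le e'$.

**End of construction**

**Verification:** Suppose that the requirements before $R_e$ have stopped acting. Then $l_e$ has its final value. Once $E\restriction l_e$ has settled, $R_e$ is never unmarked again, so it acts at most once more. By induction, each requirement acts finitely often, and all bounds and marks converge.

The value $A_d(x)$ changes only when $x$ enters $E$ or some $R_e$ with $e\le x$ acts. So the recursive approximations $A_{d,s}$ converge. From now on $A_d$ and $l_e$ denote the limits.

**Claim 1** $A_0$ and $A_1$ agree on column $i$ iff $i\notin U$. If $i\notin V$, their common $i$-th column is recursive.

*Proof:* At the end of each stage $s$ the two sets agree on $E_s$. This settles the case $i\notin U$.

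Let $i\in U$. Choose $e\ge i$ such that $l_e$ exceeds all elements of $E$ in column $i$. Consider the last stage at which some $R_{e'}$ with $e'\le e$ acts, or stage 0 if there is none. At the end of that stage, $I_e$ is final and contains a fresh $x$ in column $i$. At that time $x$ has value 0 in the first set and 1 in the second. Later actions change nothing below $l_{e+1}$, and $x$ never enters $E$. So $A_0(x)\ne A_1(x)$.

Let $i\notin V$, and fix a stage after which no $R_e$ with $e<i$ acts. Given $x$ in column $i$, wait for a later stage $s$ with $x\in F_s$. The two values at $x$ then agree. Step 1 never applies to $x$ again, and every later action preserves the common value. So $A_d(x)=A_{d,s}(x)$. □

Let $T_{d,m}$ be the set of strings which, where defined, agree with $A_d$ below $m$ and on all columns $i\le m$ with $i\notin V$. By Claim 1, this is a recursive tree through $A_d$.

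**Claim 2** $A_d$ is low. If $W_k$ contains no prefix of $A_d$, then $W_k\cap T_{d,m}=\emptyset$ for some $m$.

*Proof:* Let $e=2k+d$. Suppose first that $R_e$ is marked in the limit. After its last action, no earlier requirement acts and no $x<l_e$ enters $E$. If some $x\in I_e$ enters $E$, only the other set is changed. Thus $A_d\restriction l_{e+1}$ is preserved, and the string used in the last action is a prefix of $A_d$ in $W_k$.

Suppose now that $R_e$ is unmarked in the limit. Choose $m\ge\max(e,l_e)$ above all elements of $F$ in the columns $i\le e$ with $i\in V$. Every $\tau\in T_{d,m}$ is available to $R_e$ at almost all stages. If one of them were in $W_k$, then $R_e$ would act again. So $W_k\cap T_{d,m}=\emptyset$.

In particular, $W_k$ contains a prefix of $A_d$ iff $R_e$ is marked in the limit. By the Limit Lemma, $A_d'\le_T K$. □

**Claim 3** $A_d$ is not DNR. Hence $A_d\in\mathcal N$.

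*Proof:* Suppose that $\Phi^{A_d}$ is diagonally nonrecursive. By Claim 2, some $T_{d,m}$ is disjoint from $\{\tau:(\exists x)[\Phi^\tau(x)\downarrow=\varphi_x(x)]\}$. Given $x$, search for $\tau\in T_{d,m}$ with $\Phi^\tau(x)\downarrow$, and output this value. The result is a recursive diagonally nonrecursive function, which is impossible. □

To prove (a), let $(\alpha^0_s)$ and $(\alpha^1_s)$ be $C$-recursive faithful approximations of $A_0$ and $A_1$. Let $Y$ be the set of all $i$ such that, for almost all $s$, the strings $\alpha_s^0$ and $\alpha_s^1$ agree on column $i$ wherever both are defined. Then $Y$ is $\Sigma^0_2(C)$.

If $i\in U$, then $i\notin Y$ by Claim 1. If $i\notin V$, then $\alpha^d_s\in T_{d,i}$ for $d=0,1$ and almost all $s$, so $i\in Y$. Thus $Y$ and $V$ are r.e. in $C'$ and cover $\omega$. Enumerate both, and put $i$ into $Z$ iff it appears in $V$ first. Then $Z\le_T C'$ and $U\subseteq Z\subseteq V$.

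To prove (b), let $Z=\lim_s Z_s$ with the $Z_s$ uniformly $C$-recursive. Define a $C$-recursive sequence of strings $\alpha_s$ of length $s$ as follows. For $x<s$ in column $i$, let
$$\alpha_s(x)=\begin{cases}A_0(x)&\text{if }i\notin Z_s;\\ A_{1,s}(x)&\text{otherwise.}\end{cases}$$
If $i\notin Z$, then $i\notin U$, so $A_0$ and $A_1$ agree on column $i$. Hence $(\alpha_s)$ approximates $A_1$.

Since $Z\subseteq V$, for every $m$ almost all $\alpha_s$ belong to $T_{1,m}$. Every recursive tree through $A_1$ contains some $T_{1,m}$, by Claim 2 applied to its complement. So $(\alpha_s)$ is faithful. ∎

**Theorem 8.2** *There are low sets $A_0,A_1$ and sets $C_0,C_1$ such that, for every criterion $J$, both $C_0$ and $C_1$ are upper bounds of $A_0,A_1$ in the $J$-degrees, but no set $C$ satisfies*
$$J[A_0]\cup J[A_1]\subseteq J[C]\subseteq J[C_0]\cap J[C_1].$$
*In particular, the $J$-degrees are not an upper semilattice.*

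**Proof:** By the Friedberg–Muchnik Theorem relative to $K$, there are Turing incomparable $\Sigma^0_2$ sets $X_0,X_1\ge_T K$. Neither computes $K'$, since $K'$ computes both. Apply Theorem 8.1 to
$$U=X_0\times X_1,\qquad V=(X_0\times\omega)\cup(\omega\times X_1).$$

By Fact G there are non-DNR sets $C_j\ge_T A_0$ with $C_j'\equiv_T X_j$, for $j=0,1$. So $C_j\in\mathcal N$. The sets $X_0\times\omega$ and $\omega\times X_1$ lie between $U$ and $V$. Hence Theorem 8.1(b) gives $A_1\sqsubseteq C_j$. By Theorem 6.6, both $C_j$ are upper bounds.

Suppose that $C$ is as displayed. By Theorem 7.2, $C\sqsubseteq C_0$, $C\sqsubseteq C_1$ and $C\in\mathcal N$. By Lemma 5.1, $C'\le_T X_0$ and $C'\le_T X_1$. A second application of Theorem 7.2 gives $A_0,A_1\sqsubseteq C$. So $C'$ computes a set $Z$ with $U\subseteq Z\subseteq V$. We finish with a case distinction like that in [8, Theorem 9.11].

(a) *There is $y\notin X_1$ with $X_0\times\{y\}\subseteq Z$.* Then $X_0=\{x:(x,y)\in Z\}$. Hence $X_0\le_T C'\le_T X_1$.

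(b) *Otherwise.* Then $y\notin X_1$ iff $(\exists x\in X_0)[(x,y)\notin Z]$. So $X_1$ and its complement are both r.e. in $C'$. Hence $X_1\le_T C'\le_T X_0$.

Both cases contradict the choice of $X_0$ and $X_1$. ∎

## 9 Conclusion and Open Problems

The $EX$-degrees of all oracles are described by the relation $\sqsubseteq$, with the high sets collapsed to a greatest degree. Teams and anomalies leave this structure unchanged. The $BC$- and $LIMEX$-degrees are order preserving images of it, and they agree with it on the initial segment given by $\mathcal N$.

We have not characterized $BC[A]\subseteq BC[B]$ or $LIMEX[A]\subseteq LIMEX[B]$ when $B$ is DNR and not high. For some such $B$ these inclusions are strictly weaker than $A\sqsubseteq B$. Is that so for every such $B$, in particular for sufficiently random $B$? We also do not know whether $A\sqsubseteq B$ suffices for $BC$-inference with a fixed positive number of anomalies. The amalgamation in Lemma 5.4 does not preserve such a bound.
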